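# The Covariance Extension Equation with Nevanlinna–Pick Data Is Inherently Sequential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui and Lindquist reduced analytic interpolation with a degree constraint to a Riccati-type equation, the Covariance Extension Equation (CEE). An ordinary Riccati equation is solved by one eigenvalue computation and some linear algebra. We show that CEE admits no such method, even for scalar interpolation and even approximately. The first entry of its solution lies in $[0,1)$. Finding this entry to within $0.49$ for an equation of order $n$ can require $\Omega(n/\log n)$ successive rounds of linear algebra, root finding and comparisons, when the size of each round and the word length are polynomial in $n$. Approximating the entry is also P-hard, even if the instance is encoded in the spectral zeros alone. Our examples have two interpolation values and a well-conditioned normalized Pick matrix. Their nodes and spectral zeros approach the unit circle geometrically.

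## I. Introduction

Let $z_0=0,z_1,\dots,z_n$ be distinct points of the open unit disc $\mathbb D$, and let $w_0=\frac12,w_1,\dots,w_n$ be values such that the pairs $(z_j,w_j)$ form a self-conjugate set. Nevanlinna–Pick interpolation with degree constraint asks for a real rational function $f$ of degree at most $n$, analytic with positive real part in the closed disc, such that
$$f(z_j)=w_j,\qquad j=0,\dots,n. \tag{1}$$
If the Pick matrix is positive definite, each choice of $n$ spectral zeros selects exactly one solution [2], [3].

This solution can be computed by convex optimization [2] or by continuation [4], [5]. Byrnes and Lindquist [6] found a Riccati-type equation for the confluent problem in which all nodes are at the origin, and it was solved by continuation in [7]. Cui and Lindquist [1] showed that the same equation covers general interpolation data, and they too solve it by continuation; see also [8]. For a related continuation method, Zhu [9] proved termination with a uniform step length.

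All these methods take one step after another. Ordinary Riccati equations, on the other hand, have direct solution methods [10]. It is therefore natural to ask whether the approach of [1] can be completed to a direct method, or at least to one that solves only a few ordinary Riccati equations in succession.

We prove two negative results about the first entry $h'Ph$ of the solution $P$ of CEE.

1. In a finite-precision model that allows linear algebra, root finding and branching, the number of successive rounds needed to approximate $h'Ph$ can be of order $n/\log m$. Here $m$ bounds the size of a round and the word length (Theorem 6). The bound is unconditional, and it is sharp for our examples.
2. Approximating $h'Ph$ is P-hard, even when the nodes and values depend only on the size of the instance (Theorem 8). Thus, unless $\mathrm P=\mathrm{NC}$, it cannot be done in polylogarithmic time with polynomially many processors. Polynomial root finding, the core of spectral factorization, can be done in that way [11].

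We are not aware of a published lower bound of either kind for degree-constrained interpolation. Both results use nodes exponentially close to the unit circle, and neither covers the case where all nodes are at the origin.

The proofs rest on one observation. When nodes and spectral zeros are placed at widely separated scales, the values of the interpolant at successive scales follow an explicit nonlinear recursion, which the spectral zeros can program.

Several other ingredients are borrowed. Separated scales were used to construct complicated central paths in [12]. Passing from oscillation in a parameter to a depth bound follows Mulmuley [13] and Telgarsky [14], who also uses tent maps. The subdivision in the appendix is in the manner of Yomdin [15], and our encoding of circuits adapts that of Karloff and Ruzzo [16].

Section II reviews CEE and defines the model of computation. Section III derives the recursion, Section IV proves the two lower bounds, and Section V discusses what remains open.

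## II. Preliminaries

### A. The Covariance Extension Equation

A *Schur polynomial* is a real monic polynomial with all its zeros in $\mathbb D$. We identify $\sigma(z)=z^n+\sigma_1z^{n-1}+\dots+\sigma_n$ with $(\sigma_1,\dots,\sigma_n)'$ and write $\sigma_*(z)=z^n\sigma(1/z)$. Let $h=(1,0,\dots,0)'$, and let $\Gamma$ be the companion matrix with first column $-\sigma$ and ones on the superdiagonal. CEE is the equation
$$P=\Gamma(P-Phh'P)\Gamma'+(u+U\sigma+U\Gamma Ph)(u+U\sigma+U\Gamma Ph)', \tag{2}$$
where $(u,U)$ is obtained from the data in (1) by linear algebra [1, Sec. III-B]. The Pick matrix is $\Sigma=[(w_j+\bar w_k)/(1-z_j\bar z_k)]$.

**Theorem 1** ([2], [3], [1, Theorems 8 and 9]). *Let $\Sigma>0$, and let $\sigma$ be a Schur polynomial of degree $n$. There are unique Schur polynomials $a,b$ of degree $n$ and a unique $\rho>0$ such that $f=b_*/(2a_*)$ satisfies (1) and $\operatorname{Re}(a\bar b)=\rho^2|\sigma|^2$ on the unit circle. They depend continuously on the values $w_j$. Equation (2) has a unique solution $P\ge0$ with $h'Ph<1$, and*
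$$h'Ph=1-\rho^2 .$$

The zeros of $\sigma$ are the *spectral zeros*.

### B. Two-valued problems

In a *two-valued problem*, a self-conjugate set of nonzero nodes is *marked*. The value is $w\in[\frac12,1]$ at the marked nodes and $\frac12$ at the others. Put $\Delta=\operatorname{diag}(1-|z_j|^2)^{1/2}$. We call the problem *well conditioned* if the eigenvalues of $\Delta\Sigma\Delta$ lie in $[\frac12,3]$ for all $w\in[\frac12,1]$.

Set
$$\alpha=\frac{a_*+b_*}2,\qquad \beta=\frac{b_*-a_*}2,\qquad s=\frac\beta\alpha,\qquad t=\frac{\rho\sigma_*}\alpha .$$
Then $\alpha$ has no zeros in the closed disc, $\alpha(0)=1$, $\beta(0)=0$, and
$$|\alpha|^2-|\beta|^2=\rho^2|\sigma|^2,\qquad |s|^2+|t|^2=1\qquad (|z|=1). \tag{3}$$
Condition (1) says that $s$ vanishes at the unmarked nodes and equals
$$r=\frac{2w-1}{2w+1}\in[0,\tfrac13]$$
at the marked ones.

### C. Computation in rounds

Fix the nodes, the marks and $\sigma$, so that $w$ is the only input. A *scheme of width $m\ge2$* keeps a list of real numbers, initially just $w$. An *argument* is the value of any real polynomial of degree at most $m$ in the listed numbers. In one *round* the scheme performs at most $m$ of the following operations, all on arguments formed before that round:

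- append the quotient of two arguments;
- append the real and imaginary parts of all roots of a monic polynomial of degree at most $m$ whose coefficients are arguments;
- test the sign of an argument.

The choice of operations, and of the listed number that is finally output, may depend arbitrarily on earlier tests.

Quotients and roots are returned with an arbitrary absolute error of at most $2^{-m}$, and roots come in arbitrary order. In every such run, arguments must have modulus at most $2^m$, denominators must have modulus at least $2^{-m}$, and the output must have the required accuracy.

A determinant is a single argument. Hence a linear system, a Lyapunov equation, or an Euler or Newton step for (2) takes a bounded number of rounds. So does spectral factorization, where one finds the roots, selects the stable ones and multiplies out. The same applies to the eigenvalue method for an ordinary Riccati equation. Polynomial width suffices for these tasks when the dimensions, and the logarithms of the magnitudes and condition numbers, are polynomial in $n$. Precomputation with the nodes and $\sigma$ is free.

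We need one property of this model, which is proved in the appendix.

**Proposition 2.** *There is an absolute constant $C_0$ with the following property. For any scheme of width $m$ with $T$ rounds, one can choose a run for each $w$, and partition $[\frac12,1]$ into at most $m^{C_0T}$ intervals and points, so that on each part the output is a polynomial in $w$ of degree at most $3m+2$.*

## III. Interpolation at separated scales

### A. Stages and cascades

We use the coordinate $x=(1+iz)/(1-iz)$, which maps $\mathbb D$ onto $\operatorname{Re}x>0$. The points $z=0,-i,\infty$ become $x=1,\infty,-1$, and conjugation of $z$ becomes the *mirror map* $x\mapsto1/\bar x$. In this section $s$ and $t$ are regarded as functions of $x$.

Let $L\ge2$. A *stage* is a pair $(\nu,\zeta)$ in the open right half-plane with $1\le|\nu|\le2$ and $1\le|\zeta|\le L$. For $0\le\tau\le1$ define $p(\tau)$ by
$$\operatorname{Im}p=\tau\operatorname{Im}\nu+(1-\tau)\operatorname{Im}\zeta,\qquad |p|^2=\tau|\nu|^2+(1-\tau)|\zeta|^2,\qquad \operatorname{Re}p>0. \tag{4}$$
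This is possible by convexity of the square, and $1\le|p|\le L$. The *stage map*
$$G(\eta)=-\frac{\nu\,\eta}{\overline{p(|\eta|^2)}}$$
is odd and sends the closed disc into itself. As functions of $\tau$, $\operatorname{Im}p$ and $(\operatorname{Re}p)^2$ have Lipschitz constants $O(L)$ and $O(L^2)$. Therefore
$$|G(\eta)-G(\tilde\eta)|=O(L)\,|\eta-\tilde\eta|^{1/2}. \tag{5}$$
For $0\le c<1$ we also use the involution $J_c(y)=(c-y)/(1-cy)$ of the disc.

A *cascade* consists of stages $(\nu_k,\zeta_k)$, $1\le k\le N$, bits $e_0,\dots,e_N$, and a large ratio $R$. Put $R_k=R^{N+1-k}$ and $\nu_0=1$. The cascade defines the following problem of order $n=2N+2$.

- The nodes are $x=1$, the points $R_k\nu_k$ for $0\le k\le N$, and the mirror images of those points. The node $R_k\nu_k$ and its image are marked exactly when $e_k=1$.
- The spectral zeros are $x=1$, counted twice, the points $R_k\zeta_k$ for $1\le k\le N$, and the mirror images of those points.

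### B. The recursion

Sample the interpolant between the scales by setting
$$y_k=s(R_kR^{-1/2})\in\mathbb D,\qquad 0\le k\le N.$$
These are continuous functions of $w$. Let $G_k$ be the map of stage $k$, and put $c_k=e_kr$.

**Lemma 3.** *There is an absolute positive integer $C_1$ such that, if $0<\varepsilon<1$ and $R\ge(L/\varepsilon)^{C_1}$, the cascade is well conditioned and, for all $w\in[\frac12,1]$,*
$$|y_0-c_0|\le\varepsilon,\qquad |J_{c_k}(y_k)-G_k(J_{c_k}(y_{k-1}))|\le\varepsilon\quad(1\le k\le N), \tag{6}$$
$$1-|y_N|^2-\varepsilon\le\rho^2\le2(1-|y_N|^2)+\varepsilon. \tag{7}$$

*Proof.* The diagonal entries of $\Delta\Sigma\Delta$ lie in $[1,2]$. The entry belonging to two distinct nodes $x,\tilde x$ has modulus at most
$$\frac{4\sqrt{\operatorname{Re}x\operatorname{Re}\tilde x}}{|x+\bar{\tilde x}|}.$$
The moduli of the nodes are within a factor $2$ of distinct powers of $R$. Hence the off-diagonal row sums are $O(R^{-1/2})$, which proves the first assertion.

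Let $q_1,\dots,q_n$ be the zeros of the polynomial $(1+x)^n\alpha(z(x))$, whose leading coefficient is $\alpha(-i)\ne0$. We call them *poles*, whether or not they cancel. They lie in $\operatorname{Re}x<0$, form a mirror-symmetric multiset, and vary continuously with $w$.

Call $w$ *$\Lambda$-regular* if the poles can be matched with the scales $1,1,R_1^{\pm1},\dots,R_N^{\pm1}$ so that each has modulus within a factor $\Lambda$ of its scale. We shall prove that a $4L$-regular $w$ is $3L$-regular and satisfies (6) and (7).

This suffices. At $w=\frac12$ we have $a=b=\sigma$, so the poles are the reflections of the spectral zeros in the imaginary axis. The set of $3L$-regular $w$ is thus nonempty, closed and open in $[\frac12,1]$.

Assume therefore that $w$ is $4L$-regular. Write $\approx$ for equality up to $L^CR^{-1/4}$, where $C$ is an absolute constant. For polynomials this is meant coefficientwise.

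*Step 1: localization.* In the closed right half-plane $|s|,|t|\le1$. In the left half-plane the maximum principle gives
$$|s(x)|,\ |t(x)|\le\prod_{l=1}^n\frac{|x+\bar q_l|}{|x-q_l|}. \tag{8}$$
Fix $0\le k\le N$ and put $x=R_k\xi$. If $k=0$, let $d=0$ and $A=1$. Otherwise let $d=1$ and $A(\xi)=\xi-q$, where $R_kq$ is the pole of scale $R_k$.

On $R^{-3/4}\le|\xi|\le R^{3/4}$, a pole whose scale is $R^{\pm l}R_k$, $l\ge1$, contributes a factor $1+O(LR^{3/4-l})$ to (8). The product of these factors is at most $2$, independently of $N$. Thus $As$ and $At$ are holomorphic on this annulus and bounded by $2(|\xi|+4L)^d$.

Let $B$ and $S$ be the parts of their Laurent series of degrees $0,\dots,d$. By Cauchy's estimates, $B$ and $S$ have coefficients $O(L)$, and
$$|As-B|+|At-S|=O(LR^{-1/4})(1+|\xi|)^d\qquad(R^{-1/2}\le|\xi|\le R^{1/2}). \tag{9}$$
In particular,
$$s(R_k\xi)\approx B(0)/A(0)\approx y_k\qquad(|\xi|=R^{-1/2}). \tag{10}$$
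For $k=0$, evaluating (9) at the node $\xi=1$ gives $y_0\approx c_0$.

*Step 2: one stage.* Let $k\ge1$, and drop the index from $c_k,\nu_k,\zeta_k$. Evaluation of (9) at $R^{1/2}$ shows that the coefficient of $\xi$ in $B$ is $\approx y_{k-1}$. Evaluation at $\nu$, and at the zero $-\bar\zeta$ of $At$, gives
$$B(\nu)\approx cA(\nu),\qquad S(-\bar\zeta)\approx0.$$
Put $\eta=J_c(y_{k-1})$ and $\tau=|\eta|^2$, and write $A-cB=\gamma(\xi+\bar p)$. Then
$$\gamma\approx1-cy_{k-1},\qquad \gamma\bar p\approx-q(1-cy_k),\qquad cA-B\approx\gamma\eta(\xi-\nu). \tag{11}$$

At $\xi=i\omega$, the expression $|A|^2-|B|^2-|S|^2$ is a quadratic polynomial in the real variable $\omega$. By (3) and (9) it is $\approx0$ on $[1,2]$, so its coefficients are $\approx0$. Now use the identity
$$|A-cB|^2-|cA-B|^2=(1-c^2)(|A|^2-|B|^2)$$
and divide by $|\gamma|^2$. We obtain
$$|i\omega+\bar p|^2\approx\tau|i\omega-\nu|^2+(1-\tau)|i\omega+\bar\zeta|^2,$$
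where the last weight is determined by the coefficient of $\omega^2$. Consequently $\operatorname{Im}p\approx\operatorname{Im}p(\tau)$ and $|p|^2\approx|p(\tau)|^2$.

It remains to control the sign of $\operatorname{Re}p$. If it is negative, then $\xi=-\bar p$ lies in the right half-plane, and (9) gives $A(1-cs)\approx0$ there. At that point $|A|\ge|\operatorname{Re}p|$ and $|1-cs|\ge\frac23$, so $\operatorname{Re}p\approx0$. In either case,
$$|p-p(\tau)|\le L^CR^{-1/8}.$$
By (10) and (11), $J_c(y_k)\approx-\eta\nu/\bar p$, and (6) follows for large $C_1$.

Since $c\le\frac13$, (11) also gives
$$|q|\approx|p(\tau)|\,\frac{|1-cy_{k-1}|}{|1-cy_k|}\in[\tfrac12,2L].$$
Hence this pole and its mirror image are within a factor $3L$ of their scales.

*Step 3: scale one.* Comparing coefficients of $z^n$ in (3), and using $\beta(0)=\sigma(0)=0$, shows that $\deg\alpha<n$. Thus one pole of scale $1$ is $x=-1$. The other must be its own mirror image, so it has modulus $1$. This proves $3L$-regularity.

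That second pole corresponds to a factor $1+\kappa z$ of $\alpha$ with $-1<\kappa<1$. Pair each remaining pole $q_l$ with the spectral zero $x_l$ of the same scale. Since $t=\rho$ at $x=1$,
$$t(x)=\frac{\rho}{1+\kappa z(x)}\prod_l\frac{(x+\bar x_l)(1-q_l)}{(1+\bar x_l)(x-q_l)}.$$
At $x=iR^{1/2}$ the product is $1+O(LR^{-1/2})$ and $z\approx-i$. Moreover, $s\approx y_N$ there by (10). Hence (3) yields
$$\rho^2\approx(1+\kappa^2)(1-|y_N|^2),$$
which gives (7). ∎

### C. Folding maps

We now choose the stages so that the recursion carries out the maps $v\mapsto g|1-v|$, with each gain $g$ set by a spectral zero.

**Proposition 4.** *There is an absolute constant $\theta_0\le10^{-6}$, a power of $\frac14$, with the following property. Let $\theta\le\theta_0$ be a power of $\frac14$, let $j,K\ge1$ be integers, and let $g_1,\dots,g_K\in[\frac15,10]$. Put*
$$\mu(w)=\theta^7\big((2w)^{j/2}+(2w)^{-j/2}\big).$$
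*There are a well-conditioned cascade of order $n=2(j+1)K+2$, whose nodes and marks do not depend on the $g_k$, and continuous functions $v_0=0$ and $v_1,\dots,v_K>0$ of $w$, such that the following holds whenever $\frac25\le\mu(w)\le2$.*

*(i) If $1\le k\le K$ and $v_0,\dots,v_{k-1}\le2$, then*
$$\big|\,v_k-\mu g_k|1-v_{k-1}|\,\big|\le60\theta.$$

*(ii) If $v_0,\dots,v_{K-1}\le2$, then*
$$1-\frac{8\theta}{v_K^2}-\theta\le h'Ph\le\frac{v_K^2}{4\theta}+\theta.$$

*Proof.* Put $\hat g_k=g_k$ for $k<K$ and $\hat g_K=\sqrt\theta\,g_K$. The cascade has $K$ blocks of $j+1$ stages. Block $k$ is as follows.

| Position in block | $\nu$ | $\zeta$ | Bit, compared with the preceding bit |
|---|---|---|---|
| $1,\dots,j-1$ | $1$ | $1$ | changed |
| $j$ | $\theta^6+i$ | $\theta^{-6}/\hat g_k$ | changed |
| $j+1$ | $\theta-i$ | $\theta-i$ | unchanged |

The condition $e_N=0$ then determines all the bits. Apply Lemma 3 with
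$$L=\theta^{-7},\qquad \varepsilon=\theta^{40}/j,\qquad R=(L/\varepsilon)^{C_1}.$$

Define the *state* after stage $l$ to be $y_l$ if $e_l=0$ and $J_r(y_l)$ if $e_l=1$. By (6), up to an error $\varepsilon$, a stage applies $G_l\circ J_r$ to the state if the bit changes, and $G_l$ otherwise. Let $\eta_k$ be the state after block $k$. Then $|\eta_0|\le2\varepsilon$ and $\eta_K=y_N$.

The stage map of the first row is $\eta\mapsto-\eta$, and that of the last row is multiplication by $(1+i\theta)/(1-i\theta)$. In the coordinate $F=(1+\eta)/(1-\eta)$, the map $J_r$ is $F\mapsto2w/F$ and negation is $F\mapsto1/F$. Hence
$$J_r\circ(-J_r)^{j-1}=J_\varrho,\qquad\text{where}\qquad \frac{1+\varrho}{1-\varrho}=(2w)^j,\quad 1-\varrho^2=\frac{4\theta^{14}}{\mu^2}.$$
On the closed disc, $J_r$ has Lipschitz constant $2w$, and $(2w)^j\le4\theta^{-14}$. The accumulated error entering the stage map $G$ of the middle row is therefore at most $4j\theta^{-14}\varepsilon=4\theta^{26}$. By (5),
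$$\eta_k=\frac{1+i\theta}{1-i\theta}\,G(J_\varrho(\eta_{k-1}))+O(\theta^6). \tag{12}$$

Define
$$D(\eta)=\frac{|1-\eta|}{\sqrt{1-|\eta|^2}},\qquad \chi(v)=\frac{1+i\theta}{1-i\theta}\cdot\frac{v}{v+2i\theta},$$
and set $v_k=\mu g_kD(\eta_{k-1})$ and $\hat v_k=\mu\hat g_kD(\eta_{k-1})$. Direct calculation gives
$$1-|\chi(v)|^2=\frac{4\theta^2}{v^2+4\theta^2},\qquad D(\chi(v))=\Big|1-\frac v{1-i\theta}\Big|. \tag{13}$$

Suppose that $v_{k-1}\le2$ and that $\eta=\eta_{k-1}$ is within $\theta^5$ of $\chi(v_{k-1})$. This holds for $k=1$. By (13), the segment between these two points stays at distance at least $\theta^2/4$ from the circle, so $D$ has Lipschitz constant $O(\theta^{-3})$ on it. Thus
$$\big|D(\eta)-|1-v_{k-1}|\big|\le2\theta+O(\theta^2)\le3\theta.$$
Since $\mu g_k\le20$, this is the estimate in (i).

To continue the induction, note that $1-\varrho\le25\theta^{14}$. Hence
$$J_\varrho(\eta)=1+O(\theta^{12}),\qquad |1-\varrho\eta|=|1-\eta|\,(1+O(\theta^{12})).$$
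With $\tau=|J_\varrho(\eta)|^2$ and $\lambda=2\theta/\hat v_k$, we obtain
$$(1-\tau)\zeta^2=\zeta^2\,\frac{(1-\varrho^2)(1-|\eta|^2)}{|1-\varrho\eta|^2}=\lambda^2(1+O(\theta^{12})).$$
Now (4) gives $\operatorname{Im}p=\tau$ and $(\operatorname{Re}p)^2=\lambda^2+O(\theta^{12})(1+\lambda^2)$. It follows that
$$p=(\lambda+i)(1+O(\theta^6)),\qquad G(J_\varrho(\eta))=\frac1{1+i\lambda}+O(\theta^6).$$
By (12), $|\eta_k-\chi(\hat v_k)|\le\theta^5$ if $\theta_0$ is small enough. As $\hat v_k=v_k$ for $k<K$, this completes the induction and proves (i).

Under the hypothesis of (ii), $y_N$ is within $\theta^5$ of $\chi(\sqrt\theta\,v_K)$. By (13),
$$1-|y_N|^2=\frac{4\theta}{v_K^2+4\theta}+O(\theta^5),$$
and (ii) follows from (7). ∎

## IV. Main theorems

### A. The number of rounds

Fix $\theta=\theta_0$, and fix $j$ so large that $\mu(1)\ge2$. Put $n_0=2(j+1)$, which is an absolute constant.

**Lemma 5.** *Let $K\ge2$, $g_1=1$ and $g_2=\dots=g_K=10$. For the cascade of Proposition 4 there is an increasing sequence of $2^{K-1}$ values of $w$ at which $h'Ph$ is alternately greater than $0.99$ and less than $0.01$.*

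*Proof.* Restrict $w$ to the interval on which $\mu$ increases from $\frac25$ to $2$. Call a closed subinterval *$k$-good* if $v_1,\dots,v_k$ stay in $[\frac12,\frac32]$ on it and $v_k$ takes the two values $\frac12$ and $\frac32$ at its ends. Since $|v_1-\mu|\le60\theta$, a $1$-good interval exists.

Consider a $k$-good interval with $k<K$. By Proposition 4(i), $v_{k+1}\ge2-60\theta>\frac32$ at both ends. At an interior point where $v_k=1$, we have $v_{k+1}\le60\theta$. By continuity, the interval contains two disjoint $(k+1)$-good intervals.

Hence there are $2^{K-2}$ disjoint $(K-1)$-good intervals. On each of them, Proposition 4(ii) gives $h'Ph\ge1-5\theta$ at the left end and $h'Ph\le901\theta$ at an interior point. ∎

**Theorem 6.** *There are absolute constants $c,C>0$ with the following property. For every $n=n_0K+2$ with $K\ge2$, there are a well-conditioned two-valued problem of order $n$ and a Schur polynomial $\sigma$, with nodes and spectral zeros that are Gaussian rationals of $O(n)$ bits each, such that:*

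*(i) every scheme of width $m$ that computes $h'Ph$ to within $0.49$ for all $w\in[\frac12,1]$ has at least $cn/\log m$ rounds;*

*(ii) for $2\le m\le2^n$, some scheme of width $m$ does so in at most $Cn/\log m$ rounds.*

*Proof.* Take the cascade of Lemma 5. Its ratio $R$ is a fixed integer, and its stages come from a fixed finite set of pairs of Gaussian rationals. This gives the bit bound.

(i) The output of a correct scheme lies alternately above and below $\frac12$ at the points of Lemma 5. Each part of the partition in Proposition 2 therefore contains at most $3m+3$ of these points, so
$$2^{K-1}\le(3m+3)\,m^{C_0T}.$$
Also $T\ge1$, because the input $w$ is never below $\frac12$. Taking logarithms proves (i).

(ii) By Lagrange interpolation, $\beta$ is $r$ times a fixed linear function of $\alpha$. For a fixed level $\rho^2=\gamma>0$, identity (3) is thus a system of real equations of degree at most $4$ in $n+1$ unknowns, namely $r$ and the nonconstant coefficients of $\alpha$. By Milnor's bound [17], its real solution set has at most $4\cdot7^n$ connected components.

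The function $r\mapsto\rho^2$ is continuous and semialgebraic, so all but finitely many of its level sets are finite. Each point of a finite level set with $0<r<\frac13$ gives an isolated solution of the system. Indeed, at any nearby solution $\alpha$ has no zeros in the closed disc. By Rouché's theorem neither has $\alpha\pm\beta$, so that solution is the unique one of Theorem 1 for its value of $r$.

Choose a bounded number of such levels that cut $[0,1]$ into pieces of length at most $\frac15$. They divide $[\frac12,1]$ into $O(7^n)$ intervals and points, on each of which $h'Ph$ is within $\frac1{10}$ of a constant. With $m$ comparisons per round, the part containing $w$ is found in $O(n/\log m)$ rounds. One more round returns the constant, with total error at most $\frac1{10}+2^{-m}<0.49$. ∎

The scheme in (ii) uses an exponentially large precomputed table, and serves only to show that (i) is sharp for these examples.

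Since $(u,U)$ is proportional to $r$, the family in Theorem 6 is the homotopy $u\mapsto\lambda u$ of [1]. The theorem does not assume that a method follows this path. It applies equally to other homotopies, to Newton's method from any starting point computed within the model, and to iterations that solve an ordinary Riccati equation at each step.

### B. P-hardness

Consider circuits with gates $1,\dots,M$. Each gate is either the constant *true* or the NAND of two earlier gates, not necessarily distinct. Deciding the value of gate $M$ is P-complete [18].

**Lemma 7.** *From such a circuit one can compute in NC rationals $\gamma_1,\dots,\gamma_K\in[\frac25,8]$, where $K=2M+1$, such that the sequence*
$$V_0=0,\qquad V_i=\gamma_i|1-V_{i-1}|$$
*stays in $[0,\frac85]$, with $V_K=0$ if gate $M$ is true and $V_K=1$ otherwise.*

*Proof.* Let $\phi_k=1$ if gate $k$ is true and $\phi_k=-1$ otherwise. Let $W_{kl}$ be the number of wires from gate $k$ to gate $l$, and add a single wire from $M$ to a new index $M+1$. Put
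$$d_l=1-\sum_{k<l}W_{kl}\phi_k .$$
For $l\le M$ we have $d_l\in\{-1,1,3\}$ and $\operatorname{sign}d_l=\phi_l$. Moreover, $d_{M+1}=1-\phi_M$.

Define $\ell_0,\dots,\ell_K$ from the wiring alone by
$$\ell_0=\sum_{l=1}^{M+1}16^{-l},\qquad \ell_{2k-1}=2\cdot16^{-k}+\sum_{l>k}W_{kl}16^{-l},\qquad \ell_{2k}=16^{-k}\quad(k\ge1).$$
Let $H_0=\ell_0$ and $H_i=H_{i-1}-\ell_i\operatorname{sign}H_{i-1}$ for $1\le i\le2M$. We claim that
$$H_{2k}=\sum_{l>k}\Big(1-\sum_{i\le k}W_{il}\phi_i\Big)16^{-l},\qquad 0\le k\le M. \tag{14}$$
This is clear for $k=0$. Each bracket has modulus at most $3$, so the terms with $l>k$ contribute at most $16^{-k}/5$ in any such sum.

If (14) holds for $k-1$, the leading term of $H_{2k-2}$ is $d_k16^{-k}$, and hence $\operatorname{sign}H_{2k-2}=\phi_k$. The next step updates all later brackets and leaves the leading term $(d_k-2\phi_k)16^{-k}=\pm16^{-k}$. The step after it removes this term. This proves (14).

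Put $\gamma_i=\ell_{i-1}/\ell_i$, which lies in $[\frac25,8]$. Since $|H_i|=\big||H_{i-1}|-\ell_i\big|$, we have $V_i=|H_{i-1}|/\ell_i$ for $i\ge1$. The bounds above give $V_i\le\frac85$, and (14) gives $V_K=(1-\phi_M)/2$. ∎

**Theorem 8.** *Fix any rational $w\in(\frac12,1]$. From a circuit with $M$ gates one can compute in NC a well-conditioned two-valued problem of order $O(M^2)$ with Gaussian rational nodes, and a Schur polynomial $\sigma$ with rational coefficients, such that the solution of (2) satisfies*
$$h'Ph\le2^{-M}\ \text{ if gate $M$ is true},\qquad h'Ph\ge1-2^{-M}\ \text{ otherwise}.$$
*The nodes and values, and hence $(u,U)$, depend only on $M$ and $w$. In particular, approximating $h'Ph$ to within any fixed error less than $\frac12$ is P-hard under NC reductions.*

*Proof.* Take $K$ and the $\gamma_i$ from Lemma 7, and put $\theta=\theta_0\,256^{-K}$. Let $j$ be the least positive even integer with $\mu(w)\ge1$. Raising $j$ by $2$ multiplies $\mu$ by at most $2w\le2$. Hence $\mu$ is a rational number in $[1,2]$, and $j=O(M)$ with a constant depending on $w$.

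Apply Proposition 4 with $g_i=\gamma_i/\mu$. As long as $v_0,\dots,v_{i-1}\le2$, part (i) gives
$$|v_i-V_i|\le8|v_{i-1}-V_{i-1}|+60\theta.$$
By induction, $|v_i-V_i|\le9\cdot8^i\theta<\frac25$, and hence $v_i\le2$, for all $i\le K$.

If gate $M$ is true, then $v_K\le9\cdot8^K\theta$, and part (ii) gives
$$h'Ph\le22\cdot64^K\theta\le2^{-M}.$$
Otherwise $v_K\ge\frac12$, and $h'Ph\ge1-33\theta\ge1-2^{-M}$.

The order is $2(j+1)K+2=O(M^2)$, and $\log R=O(M)$. The nodes and spectral zeros are therefore explicit Gaussian rationals of $O(M^3)$ bits. They, the coefficients of $\sigma$, and $(u,U)$ are obtained by iterated sums, iterated products and determinants, all of which are in NC. The circuit enters only through the gains, and these affect only $\sigma$. ∎

## V. Concluding remarks

The resemblance between CEE and an ordinary Riccati equation does not extend to direct solution methods. This remains so when the normalized Pick matrix is well conditioned and, by Theorem 8, when the values are arbitrarily close to those of white noise. The spectral zeros alone can make the interpolant evaluate any given circuit.

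Our bounds concern the number of successive steps in the worst case. They are compatible with polynomial total running time and with the good numerical behavior reported in [1]. The construction needs nodes at many scales near the circle. Whether the same bounds hold for covariance extension proper, or for nodes in a fixed compact subset of the disc, is not settled here.

## Appendix: Proof of Proposition 2

Suppose that, before some round, on an interval $I$, all earlier tests have constant outcomes and all listed numbers are polynomials in $w$ of degree at most $3m+2$. It suffices to restore this property after the round by cutting $I$ into $m^{O(1)}$ parts. Single points need no cutting, so rescale the closure of $I$ to $[-1,1]$.

Every argument is a polynomial of degree at most $d=m(3m+2)$ that is bounded by $2^m$ on $[-1,1]$. By Markov's inequality, its $k$th derivative is bounded there by $d^{2k}2^m$. The argument is therefore bounded by $2^{m+1}$ within complex distance $\delta=1/(2d^2)$ of $[-1,1]$.

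Let $Z\subset\mathbb C$ consist of the zeros of the denominators and, for each root operation, the zeros of the discriminant of the squarefree part of its polynomial. That squarefree part is monic, and its coefficients are polynomials in $w$ of degree at most $d$. Hence $|Z|\le2m^2d$.

Bisect $[-1,1]$ repeatedly. Stop at an interval of length $\lambda$ as soon as one of the following holds:

(a) $\lambda\le\delta$, and no point of $Z$ is within $2d\lambda$ of the midpoint;

(b) $\lambda\le2^{-Cm^2}$, where $C$ is a large absolute constant.

There are $O(m^2)$ generations. Once $\lambda\le\delta$, only $O(d|Z|)$ intervals in each generation fail (a). The total number of intervals is thus $m^{O(1)}$.

In case (a), consider the disc of radius $\lambda$ about the midpoint. The roots are holomorphic on it and bounded by $1+2^{m+1}$. Each denominator has at least $(1-\frac1{2d})^d\ge\frac12$ times the modulus it has at the midpoint. So all exact results are holomorphic and bounded by $2^{2m+2}$ on the disc. On the interval, which has half-length $\lambda/2$, their Taylor polynomials of degree $3m+2$ have error at most $2^{-m}$. We let the operations return these polynomials.

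In case (b), each argument varies by at most $\epsilon=d^22^m\lambda$, so each quotient varies by at most $2^{3m+1}\epsilon$. By Ostrowski's theorem [19], two monic polynomials of degree $k\le m$, whose coefficients are bounded by $2^m$ and differ by at most $\epsilon$, have roots that can be matched to within $k2^{m+2}(k\epsilon)^{1/k}$. For large $C$ both bounds are at most $2^{-m}$, so the operations may return their exact results at the midpoint.

Finally, cut at the at most $md$ real zeros of the tested arguments that do not vanish identically, treating these zeros as separate parts. All test outcomes are then constant on each part. ∎
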